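# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE INTERIOR-POINT ℓ₂-PENALTY METHODS OF CHEN AND GOLDFARB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Chen and Goldfarb for their two line search interior-point ℓ₂-penalty methods. The algorithms and hypotheses are unchanged: the functions are twice continuously differentiable, the primal iterates and Hessian estimates are bounded, and the quasi-feasible method starts strictly inside the inequality constraints. A quadratic upper bound on the Euclidean norm gives a line search estimate that involves neither the multipliers nor the rank of the constraint Jacobian. It shows that, on a barrier subproblem with bounded penalty parameter, the optimality residual tends to zero along the whole sequence, even when the multipliers diverge. This is stronger than the original conclusion. One normalization lemma then accounts for all the Fritz-John alternatives in the theorem.

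**Key words.** nonlinear programming, interior-point method, exact penalty function, global convergence, Fritz-John point

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction.

Our subject is the problem

$$\text{(NP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge 0,\quad g(x)=0,$$

where $x\in\Re^n$, $c(x)\in\Re^m$ and $g(x)\in\Re^p$. Chen and Goldfarb [5] introduced two interior-point methods (IPMs) for it. Their *quasi-feasible* method keeps $c(x)>0$ and treats the barrier subproblem

$$(\text{FP}_\mu)\qquad \text{minimize } \varphi_\mu(x)=f(x)-\mu\sum_i\ln c_i(x)\quad\text{subject to}\quad g(x)=0$$

by a line search on the merit function

$$\Phi_{\mu,r}(x)=\varphi_\mu(x)+r\|g(x)\|.$$

Their *infeasible* method does the same after introducing slack variables.

The main theorem of [5] (Theorems 3.13 and 3.14 there) assumes $C^2$ functions, bounded primal iterates and bounded Hessian estimates, but no constraint qualification. If the penalty parameter $r$ stays bounded, each limit point is a Karush-Kuhn-Tucker (KKT) point of the subproblem or a Fritz-John (FJ) point of (NP) where the Mangasarian-Fromovitz constraint qualification (MFCQ) fails. If $r$ diverges, some limit point is of the second kind or is an infeasible FJ point of a feasibility problem.

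We derive this theorem from a line search estimate (Lemma 3.2), its consequence for bounded $r$ (Lemma 3.3), and a normalization lemma (Lemma 2.1). No outside result is needed beyond calculus and linear algebra.

**1.1. Related work.** The methods of [5] were designed to avoid failures such as the one found by Wächter and Biegler [9]. For bounded $r$, the analysis in [5] separates two kinds of subsequence. Where the Newton solutions diverge, it studies the limit of the Newton matrices through their inertia (Lemma 3.10). Where they are bounded, it carries out a line search at a limit point, using directional derivatives of the nonsmooth merit function, and transfers the result back to the iterates (Lemmas 3.11 and 3.12). Our estimate replaces both arguments. Inertia, directional derivatives and limits of matrices are no longer needed.

Haeser [7] obtained further convergence results for the quasi-feasible method from a refinement of Carathéodory's lemma. Benson, Sen and Shanno [3] applied a simplified form of the method to an ℓ₁ relaxation of (NP). Dai, Liu and Sun [6] proved a similar list of outcomes for a different IPM. We know of no earlier shortening of the proof in [5], and our detailed comparisons are with that proof.

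The bound on the norm that we use is classical. It underlies Weiszfeld's algorithm [10] and reweighted least squares for exact penalty subproblems [4]. Its closest use to ours is in Nesterov's method of three squares for nonlinear equations [8]; see also Yudin and Gasnikov [11]. Bounding a backtracking step from below by means of a quadratic upper model goes back to Armijo [2]. From [5] we retain the identity (3.6), the argument that keeps iterates away from the boundary, the way the penalty test forces feasibility, and the standard normalization of multipliers. Our contribution is to see that the norm bound matches the decrease required by the line search of [5], and to build the proof on that fact.

Section 2 contains definitions and the normalization lemma. Section 3 proves the main theorem, and Section 4 transfers it to the infeasible method. Section 5 settles a point about its wording.

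## 2. Preliminaries.

Norms are Euclidean, $e$ is the vector of ones, and $C(x)=\operatorname{diag}(c(x))$. The columns of $\nabla c(x)$ and $\nabla g(x)$ are the constraint gradients. Within a single iteration we omit the index $k$ and the argument $x^k$. Put

$$\mathcal F=\{x: c(x)\ge0\},\qquad \mathcal F^o=\{x:c(x)>0\}.$$

As is implicit in [5], $\mathcal F$ is closed and $\mathcal F^o$ is open; continuity of $c$ on $\Re^n$ suffices for this. Until Section 4 we assume:

**A1.** $\mathcal F^o\neq\emptyset$.

**A2.** $f$, $c$ and $g$ are $C^2$ on $\mathcal F$.

**2.1. Definitions.** Let $\mathcal L(x,\lambda,y)=f(x)-\lambda^\top c(x)+y^\top g(x)$ and

$$\mathcal R_\mu(x,\lambda,y)=\big(\nabla_x\mathcal L(x,\lambda,y),\ C(x)\lambda-\mu e,\ g(x)\big).$$

The KKT conditions of $(\text{FP}_\mu)$ are $\mathcal R_\mu=0$ with $x\in\mathcal F^o$ and $\lambda\ge0$. Those of (NP) are $\mathcal R_0=0$ with $x\in\mathcal F$ and $\lambda\ge0$.

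We call a feasible point $x$ *irregular* if some $(\lambda,y)\ne0$ satisfies

$$\lambda\ge0,\qquad C(x)\lambda=0,\qquad \nabla c(x)\lambda=\nabla g(x)y. \tag{2.1}$$

These are exactly the FJ points of (NP) at which MFCQ fails.

Let (FNP) be the problem of minimizing $\|g(x)\|^2$ over $\mathcal F$. A point $x\in\mathcal F$ is an *infeasible FJ point of* (FNP) if $g(x)\neq0$ and (2.1) holds with $y=zg(x)$, where $z\ge0$ and $(z,\lambda)\ne0$.

**2.2. Motivation and basic results.** For vectors $v$ and $g\ne0$, the inequality $(\|v\|-\|g\|)^2\ge0$ can be written as

$$\|v\|\le\|g\|+\frac{\|v\|^2-\|g\|^2}{2\|g\|}. \tag{2.2}$$

Thus $r\|\cdot\|$ lies below a quadratic that touches it at $g$ and has curvature $r/\|g\|$. This curvature blows up near feasibility. However, the decrease predicted by the Newton system of [5] contains a term with the very same weight $r/\|g\|$. The ratio of curvature to predicted decrease therefore stays bounded, and a line search needs nothing more.

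Every use of diverging multipliers is covered by the next lemma.

**LEMMA 2.1.** *Let $x^k\in\mathcal F$, $x^k\to x^*$ and $\xi_k=\|(\lambda^k,y^k)\|\to\infty$. Suppose that $\nabla_x\mathcal L(x^k,\lambda^k,y^k)$ and $C(x^k)\lambda^k$ are bounded and that $\lambda^k$ is bounded below.*

*(a) If $g(x^*)=0$, then $x^*$ is irregular.*

*(b) If $g(x^*)\neq0$ and $y^k-s_kg(x^k)$ is bounded for some scalars $s_k\ge0$, then $x^*$ is an infeasible FJ point of* (FNP).

*Proof.* Along a subsequence, $(\lambda^k,y^k)/\xi_k\to(\lambda,y)\neq0$. Dividing the assumed bounds by $\xi_k$ gives (2.1) at $x^*\in\mathcal F$, which proves (a). In case (b), $y=\lim(s_k/\xi_k)g(x^k)$. Since $g(x^*)\ne0$, this means $y=zg(x^*)$ with $z\geq0$, and then $(z,\lambda)\neq0$. ∎

## 3. The quasi-feasible IPM.

**3.1. Inner algorithm.** We first recall the method of [5] for a fixed $\mu>0$. Its state consists of $x\in\mathcal F^o$, a vector $u>0$, a penalty parameter $r>0$ and a symmetric matrix $H$. Put $U=\operatorname{diag}(u)$ and $\delta=\|g\|/r$. The direction $d$ and the multipliers $\lambda,y$ solve

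$$Hd-\nabla c\,\lambda+\nabla g\,y=-\nabla f, \tag{3.1a}$$

$$U\nabla c^\top d+C\lambda=\mu e, \tag{3.1b}$$

$$\nabla g^\top d-\delta y=-g. \tag{3.1c}$$

Let $\omega=1/\delta$ if $g\ne0$, and $\omega=0$ if $g=0$. Define

$$\hat H=H+\nabla c\,C^{-1}U\nabla c^\top,\qquad Q(s)=s^\top\hat Hs+\omega\|\nabla g^\top s\|^2 .$$

If $g\neq0$, we call every vector $s$ *admissible*. If $g=0$, we call $s$ admissible when $\nabla g^\top s=0$. By (3.1c), $d$ is always admissible.

The parameters are $\epsilon,\pi,\nu>0$, $\sigma\in(0,\frac12)$, $\beta\in(0,1)$, $\chi>1$, $0<\kappa_1<1<\kappa_2$ and $0<\gamma_{\min}<1<\gamma_{\max}$. The method refers to five conditions:

- (C-1) $g\ne0$;
- (C-2) $\|d\|\le\pi$;
- (C-3) $\kappa_1\mu e\le C\lambda\le\kappa_2\mu e$;
- (C-4) $\|y-\omega g\|<\pi$;
- (C-5) $Q(s)\ge\nu\|s\|^2$ for every admissible $s$.

**ALGORITHM I** (Chen and Goldfarb). For $k=0,1,\dots$:

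1. Modify $H$, if needed, so that (C-5) holds; adding a multiple of the identity suffices. Solve (3.1). Stop if the coefficient matrix is singular and no solution is found.
2. Stop if
$$\|\mathcal R_\mu(x,\lambda,y)\|\le\epsilon\quad\text{and}\quad\lambda\ge-\epsilon e. \tag{3.2}$$
3. If (C-1)–(C-4) all hold, multiply $r$ by $\chi$, keep $x,u,H$, and begin the next iteration.
4. Let $t_k$ be the first $t$ among $1,\beta,\beta^2,\dots$ for which
$$x+td\in\mathcal F^o\quad\text{and}\quad\Phi_{\mu,r}(x+td)-\Phi_{\mu,r}(x)\le-\sigma t\,Q(d). \tag{3.3}$$
5. Set $x^{k+1}=x+t_kd$. Let $u_i^{k+1}$ be the projection of $\lambda_i$ onto $[\mu\gamma_{\min}/c_i(x),\ \mu\gamma_{\max}/c_i(x)]$. Keep $r$ and choose a new symmetric $H$.

The first lemma explains a stop in Step 1.

**LEMMA 3.1.** *If (C-5) holds and the matrix of (3.1) is singular, then $x$ is irregular.*

*Proof.* A nonzero null vector $(d,\lambda,y)$ satisfies

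$$\lambda=-C^{-1}U\nabla c^\top d,\qquad \hat Hd+\nabla g\,y=0,\qquad \nabla g^\top d=\delta y.$$

So $d$ is admissible and $Q(d)=d^\top\hat Hd+\delta\|y\|^2=0$. Hence $d=0$, $\lambda=0$ and $y\ne0$. It follows that $\delta=0$ and $\nabla g\,y=0$, so $x$ is feasible and (2.1) holds. ∎

The next lemma is the central estimate.

**LEMMA 3.2.** *Fix $r,M>0$ and a compact set $K\subset\mathcal F^o$. There are $\bar t\in(0,1]$ and $\rho>0$ with the following property. At any iteration with this $r$, with $x\in K$ and with $\|\hat H\|\le M$, the test (3.3) holds whenever $0<t\le\bar t$ and $t\|d\|\le\rho$. Consequently, with $\rho/0=\infty$,*

$$t_k\ge\beta\min\{\bar t,\ \rho/\|d\|\}. \tag{3.4}$$

*Proof.* Choose $\rho$ so that the closed $\rho$-neighborhood of $K$ lies in $\mathcal F^o$. The second derivatives of $\varphi_\mu$ and $g$ are bounded there. Put $a=\nabla g^\top d$. Taylor's theorem gives a constant $L\ge0$ such that, for $x\in K$ and $t\|d\|\le\rho$,

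$$\Phi_{\mu,r}(x+td)\le\varphi_\mu+t\nabla\varphi_\mu^\top d+r\|g+ta\|+\tfrac12Lt^2\|d\|^2 .$$

If $g\neq0$, then (3.1c) gives $y=\omega(g+a)$, and (2.2) applies with $v=g+ta$. If $g=0$, then $a=0$. In both cases,

$$y^\top a=\omega g^\top a+\omega\|a\|^2,\qquad r\|g+ta\|\le r\|g\|+t\omega g^\top a+\tfrac12t^2\omega\|a\|^2. \tag{3.5}$$

Eliminating $\lambda$ from (3.1a) and (3.1b) gives $\hat Hd+\nabla g\,y=-\nabla\varphi_\mu$. Take the inner product with $d$ and use (3.5):

$$\nabla\varphi_\mu^\top d+\omega g^\top a=-Q(d). \tag{3.6}$$

Now $\omega\|a\|^2\le Q(d)+M\|d\|^2$ by the definition of $Q$, and $\|d\|^2\le Q(d)/\nu$ by (C-5). Therefore

$$\begin{aligned}\Phi_{\mu,r}(x+td)-\Phi_{\mu,r}(x)&\le-tQ(d)+\tfrac12t^2\big(\omega\|a\|^2+L\|d\|^2\big)\\&\le-tQ(d)+\tfrac12t^2\Big(1+\frac{M+L}{\nu}\Big)Q(d).\end{aligned}$$

For $t\le\bar t:=\nu/(\nu+M+L)$, the last expression is at most $-\frac12tQ(d)\le-\sigma tQ(d)$. This proves (3.3). Finally, either $t_k=1$ or the trial value $t_k/\beta$ was rejected, which gives (3.4). ∎

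Taking $K=\{x\}$ shows that Step 4 always ends, so Algorithm I is well defined.

**3.2. Global convergence of Algorithm I.** The remaining hypotheses of [5] are:

**A3.** The sequence $\{x^k\}$ is bounded.

**A4.** The sequence of matrices $\{H^k\}$ used in (3.1) is bounded.

By an *infinite run* we mean an infinite sequence of iterations, in which the stopping test (3.2) may be ignored.

**LEMMA 3.3.** *Under A1–A4, consider an infinite run with $\{r_k\}$ bounded. Then the closure of $\{x^k\}$ lies in $\mathcal F^o$, $\lambda^k>0$ for large $k$, and along the whole sequence*

$$d^k\to0,\qquad\mathcal R_\mu(x^k,\lambda^k,y^k)\to0 .$$

*Proof.* For large $k$, $r_k$ has a constant value $r$ and Step 4 is executed, so $\Phi_{\mu,r}(x^k)$ is nonincreasing. The functions $f,c,g$ are bounded on the compact closure $K\subseteq\mathcal F$ of $\{x^k\}$. Hence $\Phi_{\mu,r}(x^k)$ is bounded below. Also, each $c_i(x^k)$ is bounded away from zero, since otherwise the barrier term would make $\Phi_{\mu,r}(x^k)$ unbounded above. Thus $K\subset\mathcal F^o$. Step 5 then bounds $\{u^k\}$, and A4 bounds $\{\hat H^k\}$.

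By (3.3), (C-5) and (3.4), for large $k$,

$$\Phi_{\mu,r}(x^k)-\Phi_{\mu,r}(x^{k+1})\ge\sigma\nu\beta\min\{\bar t\|d^k\|^2,\ \rho\|d^k\|\}. \tag{3.7}$$

The left side tends to zero, so $d^k\to0$. Equations (3.1a) and (3.1b) now give

$$\nabla_x\mathcal L=-Hd\to0,\qquad C\lambda-\mu e=-U\nabla c^\top d\to0. \tag{3.8}$$

In particular, (C-2) and (C-3) hold for large $k$, and so $\lambda^k>0$.

Since $r$ is no longer increased, at each such iteration either $g=0$, or $g\neq0$ and $\|y-\omega g\|\ge\pi$. In the second case, (3.1c) reads $\delta(y-\omega g)=\nabla g^\top d$. Both cases therefore give

$$\|g\|\le(r/\pi)\,\|\nabla g^\top d\|\to0. \tag{3.9}$$

Together, (3.8) and (3.9) say that $\mathcal R_\mu\to0$. ∎

We can now prove the main theorem, which is Theorem 3.13 of [5].

**THEOREM 3.4.** *Under A1–A4, consider an infinite run of Algorithm I, and let $\mathcal K$ be an infinite index set.*

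*(i) If $\{r_k\}$ is unbounded, some limit point of $\{x^k\}$ is irregular or is an infeasible FJ point of* (FNP).

*(ii) If $\{r_k\}$ is bounded and $\|(d^k,\lambda^k,y^k)\|\to\infty$ along $\mathcal K$, every limit point of $\{x^k\}_{\mathcal K}$ is irregular.*

*(iii) If $\{r_k\}$ and $\{(d^k,\lambda^k,y^k)\}_{\mathcal K}$ are bounded, every limit point of $\{(x^k,\lambda^k,y^k)\}_{\mathcal K}$ satisfies the KKT conditions of $(\mathrm{FP}_\mu)$.*

*Proof.* (i) Among the iterations that increase $r$, choose a subsequence on which $x^k$ converges. Conditions (C-1)–(C-4) hold on it. By (C-2) and A4, $\nabla_x\mathcal L=-Hd$ is bounded. By (C-3), $\lambda>0$ and $C\lambda$ is bounded. By (C-1) and (C-4), $y-\omega g$ is bounded while $\|\omega g\|=r_k\to\infty$, so $\|y^k\|\to\infty$. Apply Lemma 2.1 with $s_k=\omega_k$.

(ii) By Lemma 3.3, $\|(\lambda^k,y^k)\|\to\infty$ along $\mathcal K$, $\lambda^k>0$ for large $k$, and $\mathcal R_\mu\to0$. Apply Lemma 2.1(a).

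(iii) Pass to the limit in Lemma 3.3. ∎

When $\{r_k\}$ is bounded, every convergent subsequence of $\{x^k\}$ has a further subsequence covered by (ii) or (iii). So every limit point is irregular or is a KKT point of $(\text{FP}_\mu)$.

The next statement is Theorem 3.14 of [5], with the added conclusion $r_k\to\infty$ in (C).

**THEOREM 3.5.** *Under A1–A4, with both stopping rules in force, Algorithm I has one of three outcomes.*

(A) *It stops in Step 1 at an irregular point.*

(B) *It stops in Step 2 with a triple satisfying (3.2).*

(C) *It runs forever, $r_k\to\infty$, and some limit point is irregular or is an infeasible FJ point of* (FNP).

*Proof.* Lemma 3.1 covers a stop in Step 1. If the run were infinite with $\{r_k\}$ bounded, Lemma 3.3 would make (3.2) hold eventually. So an infinite run has $r_k\to\infty$, and Theorem 3.4(i) applies. ∎

**REMARK 3.1.** Under the hypotheses of Lemma 3.3, we have $t_k\ge\beta\bar t$ for large $k$, and summing (3.7) gives $\sum_k\|d^k\|^2<\infty$. By (3.8) and (3.9), also $\sum_k\|\mathcal R_\mu(x^k,\lambda^k,y^k)\|^2<\infty$.

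**3.3. Overall algorithm.** Algorithm II of [5] calls Algorithm I with parameters $\mu_l\downarrow0$ and $\epsilon_l\downarrow0$, starting each call from the final state of the previous one. We ignore its final stopping test. The following is Theorem 3.15 of [5].

**THEOREM 3.6.** *Assume A1 and A2, A3 with a bound common to all calls, and A4 for each call. Then one of the following holds.*

(A) *Some call ends in outcome (A) or (C) of Theorem 3.5.*

(B) *Every call returns a triple $(x^l,\lambda^l,y^l)$ satisfying (3.2). Each limit point of these triples satisfies the KKT conditions of* (NP). *If $x^l\to x^*$ and $\|(\lambda^l,y^l)\|\to\infty$ along a subsequence, then $x^*$ is irregular.*

*Proof.* If (A) fails, every call ends in Step 2. Then $\|\mathcal R_0(x^l,\lambda^l,y^l)\|\le\epsilon_l+\sqrt m\,\mu_l\to0$ and $\lambda^l\ge-\epsilon_le$. The two assertions follow from continuity and from Lemma 2.1(a), respectively. ∎

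## 4. The infeasible IPM.

Here A1 and A2 are replaced by:

**A2′.** $f$, $c$ and $g$ are $C^2$ on $\Re^n$.

The slack form of (NP) is

$$\text{(SP)}\qquad\text{minimize } f(x)\quad\text{subject to}\quad w\ge0,\quad G(x,w):=\big(w-c(x),\ g(x)\big)=0 .$$

Let (INP) be the problem of minimizing $\|\min\{c(x),0\}\|^2+\|g(x)\|^2$. An *infeasible stationary point of* (INP) is a point $x$, infeasible for (NP), such that

$$\nabla c(x)\min\{c(x),0\}+\nabla g(x)g(x)=0. \tag{4.1}$$

As in [5], we reduce the analysis to that of Section 3.

**4.1. Inner algorithm.** Apply Algorithm I to (SP), with Hessian estimate $\operatorname{diag}(H,0)$ and direction $d=(d_x,d_w)$. Put $W=\operatorname{diag}(w)$. Now $\delta=\|G\|/r$, and $\omega$ is defined from $\delta$ as before.

The $w$-block of (3.1a) says that the constraints $w\ge0$ and $w-c=0$ have the same multiplier, which we call $\lambda$. Hence (C-4) reads $\|(\lambda,y)-\omega G\|<\pi$. This agrees with (4.4) and (4.24) of [5]; formula (4.5) there has a sign misprint.

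For a direction $(s,v)$, write $b=\nabla c^\top s$. The quadratic form becomes

$$Q(s,v)=s^\top Hs+v^\top W^{-1}Uv+\omega\big(\|v-b\|^2+\|\nabla g^\top s\|^2\big).$$

With $V=(I+\delta W^{-1}U)^{-1}$, define

$$P(s)=s^\top Hs+b^\top W^{-1}UVb+\omega\|\nabla g^\top s\|^2,\qquad\Theta(s,v)=\omega(v-Vb)^\top V^{-1}(v-Vb).$$

Algorithm III of [5] is this instance of Algorithm I with four changes.

1. Condition (C-2) becomes $\max\{\|d_x\|,\|d_w\|\}\le\pi$.
2. Backtracking may start from the step length at which $w+td_w$ first reaches the boundary.
3. In (3.3), $Q(d)$ is written as $P(d_x)+\Theta(d_x,d_w)$.
4. Condition (C-5) becomes (D-5): $P(s)\ge\nu\|s\|^2$ for all $s$ if $\delta>0$, and for all $s$ with $\nabla g^\top s=0$ if $\delta=0$.

The first change is harmless: we used only that (C-2) bounds $d$ and holds when $d$ is small. The second preserves (3.4), because that starting value is at least $\rho/\|d\|$. The next lemma deals with the other two.

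**LEMMA 4.1.** *Suppose (D-5) holds. Every admissible $(s,v)$ satisfies*

$$Q(s,v)=P(s)+\Theta(s,v),\qquad\|(s,v)\|^2\le\max\Big\{\frac{1+2\|\nabla c\|^2}{\nu},\ 2\delta\Big\}\,Q(s,v).$$

*Proof.* If $\delta=0$, then $v=b$, $\nabla g^\top s=0$ and $V=I$, so the identity is immediate. If $\delta>0$, put $\theta_i=u_i/w_i$ and sum the identities

$$\theta_iv_i^2+\frac{(v_i-b_i)^2}{\delta}=\frac{\theta_ib_i^2}{1+\delta\theta_i}+\frac{1+\delta\theta_i}{\delta}\Big(v_i-\frac{b_i}{1+\delta\theta_i}\Big)^2.$$

Since $0\prec V\preceq I$, in both cases $\|v-Vb\|^2\le\delta\Theta$, and hence $\|v\|^2\le2\|\nabla c\|^2\|s\|^2+2\delta\Theta$. Combine this with $\|s\|^2\le P(s)/\nu$. ∎

As $r\ge r_0$, condition (C-5) thus holds for (SP) with a positive constant that is uniform on bounded sets of $(x,w)$. Lemmas 3.1 and 3.2 apply, and Algorithm III is well defined.

**4.2. Global convergence of Algorithm III.** Assumption A3 concerns only $x^k$, so we must bound the slacks wherever Section 3 needs bounded iterates.

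**LEMMA 4.2.** *Assume A2′ and A3, and consider an infinite run. If $\{r_k\}$ is bounded, so is $\{w^k\}$. If $r_k\to\infty$, then $w^k$ is bounded on the iterations that increase $r$.*

*Proof.* In the first case, the merit function is eventually nonincreasing. It is at least $r\|w\|-m\mu\ln\|w\|$ minus a constant, so $\{w^k\}$ is bounded.

In the second case, (C-3) and (C-4) give, on the iterations in question,

$$m\kappa_2\mu\ \ge\ w^\top\lambda\ \ge\ r\,\frac{w^\top(w-c)}{\|G\|}-\pi\|w\| .$$

Suppose $\|w\|\to\infty$ along a subsequence. Since $c$ and $g$ are bounded, dividing by $r\|w\|$ gives $0\ge1$ in the limit, a contradiction. ∎

The following theorem contains Theorems 4.4 and 4.5 of [5].

**THEOREM 4.3.** *Under A2′, A3 and A4, Theorems 3.4 and 3.5 hold for Algorithm III. In their statements, an infeasible FJ point of* (FNP) *is replaced by an infeasible stationary point of* (INP), *and $(\mathrm{FP}_\mu)$ by the barrier subproblem of* (SP), *with $w^k$ included among the variables.*

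*Proof.* The proof of Theorem 3.4(i) uses only the iterations that increase $r$. By Lemmas 4.1 and 4.2, both theorems therefore hold for (SP), and it remains to translate their conclusions. Let $\zeta$ be the multiplier of $w\ge0$. For (SP), condition (2.1) reads

$$\zeta=\lambda\ge0,\qquad W\lambda=0,\qquad\nabla c\,\lambda=\nabla g\,y .$$

At an irregular point of (SP), we have $w=c$, $g=0$ and $(\lambda,y)\ne0$. So $x$ is irregular for (NP).

At an infeasible FJ point, $G\neq0$ and $(\lambda,y)=zG$. Here $z>0$, because $z=0$ would force $\zeta=0$. Hence $w\ge0$, $w-c\ge0$ and $W(w-c)=0$, which means $c-w=\min\{c,0\}$. The equation $\nabla c\,\lambda=\nabla g\,y$ becomes (4.1), and $G\neq0$ says that $x$ is infeasible. ∎

**4.3. Overall algorithm.** Algorithm IV of [5] is Algorithm II with calls to Algorithm III.

**THEOREM 4.4.** *Assume A2′, A3 with a bound common to all calls, and A4 for each call. Then Theorem 3.6 holds for Algorithm IV, with the outcomes of each call given by Theorem 4.3.*

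*Proof.* If every call succeeds, then $w^l-c(x^l)\to0$, so $w^l$ converges whenever $x^l$ does. Apply the proof of Theorem 3.6 to (SP). Since $w=c(x)$ in the limit, KKT points and irregular points of (SP) give those of (NP). ∎

This is Theorem 4.6 of [5].

## 5. An example.

Nothing above depends on this section. In [5], the conclusion of Theorem 3.13(ii) is printed with $\{x^k\}$ in place of $\{x^k\}_{\mathcal K}$. Lemma 3.10 there, from which it is taken, has the subscript. We show that the subscript is necessary, so that Theorem 3.4(ii) gives nothing up.

There is a $C^2$ function $F$ on $\Re^2$ such that $\dot q=-\nabla F(q)$ has a bounded solution with more than one limit point [1]. These limit points are critical points of $F$, so $\dot q\to0$. Hence, for any $\eta>0$, the samples $q^k=q(k\eta)$ have the same limit points.

Let $\Lambda$ be a Lipschitz constant of $\nabla F$ on a ball containing the solution, and put $s^k=q^{k+1}-q^k$. Gronwall's inequality gives

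$$\|s^k+\eta\nabla F(q^k)\|\le\eta\big(\exp(\Lambda\eta)-1\big)\|\nabla F(q^k)\| .$$

For small $\eta$ we can therefore write $s^k=-\eta(I+E_k)\nabla F(q^k)$, where $E_k$ is a multiple of a reflection and $\|E_k\|\le\frac12$. The symmetric matrices $B_k=(\eta(I+E_k))^{-1}$ are bounded. Taking $\eta$ small also ensures $B_k\succeq\max\{\nu,\Lambda\}I$, and then

$$F(q^{k+1})-F(q^k)\le-\tfrac12(s^k)^\top B_ks^k.$$

Move the origin to one limit point. Rotate the axes so that the first coordinate is nonzero at a second limit point and at every $q^k$; this excludes only countably many angles. Consider

$$f(x)=F(x_1,x_2)+x_3,\qquad g(x)=x_1x_3,\qquad c(x)\equiv1 .$$

With $x^0=(q^0,0)$ and $H^k=\operatorname{diag}(B_k,1)$, Algorithm I has an infinite run with unit steps, constant $r$, iterates $x^k=(q^k,0)$ and multipliers $y^k=-1/x_1^k$. Assumptions A1–A4 hold, and $|y^k|\to\infty$ along a subsequence converging to the origin. Yet $\nabla g\ne0$ at the second limit point, so MFCQ holds there.

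## 6. Concluding remarks.

For a bounded penalty parameter, the convergence theory of [5] reduces to the usual argument for a backtracking descent method. The reason is that $\delta=\|g\|/r$ is the reciprocal of the curvature of the quadratic bound (2.2) on the penalty term. Multipliers enter only afterward, when limit points are classified. Under the hypotheses of [5], the inner algorithms can fail to terminate only if the penalty parameter diverges.

Assumptions A3 and A4 remain hypotheses, as they are in [5]. We have not treated the supplementary results there on bounding the penalty parameter across all barrier subproblems (Theorems 3.16 and 4.7).
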